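# Beyond extreme labels: the memory needed for exact multicriterion routing in stochastic time-dependent networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a stochastic time-dependent network with a finite horizon, every extreme nondominated label (vector of expected criteria) of a history-adaptive strategy is known to be attained with a single memory state, that is, by a time-adaptive strategy. We extend this result to all labels. Suppose that a label is among the $k$ best, ties included, for some positive weighted sum. If the travel time probabilities belong to a fixed finite set of multiplicative rank $\rho\ge1$, then the label is attained exactly, without randomization, with $1+O(\log^\rho k)$ memory states. The bound is independent of the network size, the horizon and the number of criteria. For every $\rho$, the exponent is best possible for a suitable set of probabilities in $\mathbb Q(\sqrt5)$. For unrestricted probabilities, $O(k^{1/3})$ states suffice and $\Omega(k^{1/6})$ may be needed.

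**Keywords:** Multiple objective programming, stochastic time-dependent networks, history-adaptive strategies, memory, subset sums.

## 1 Introduction

In a *stochastic time-dependent* (*STD*) network, the time needed to traverse an arc is random, and its distribution varies with the departure time. Following Hall [9], a route is usually described by a *time-adaptive strategy* (TAS), which selects the next arc from the current node and time. For problems with several criteria, Opasanon and Miller-Hooks [14] allow the selection to depend on the whole journey so far. The resulting *history-adaptive strategies* (HAS) attain more vectors of expected values, or *labels*, but the traveller must remember part of the past.

The two models were compared by Pretolani, Nielsen, Andersen and Ehrgott [16]. Their main result (Theorem 3 in [16]) is that every extreme nondominated HAS label is a TAS label. They also show that there may be exponentially many other nondominated labels, and that a supported HAS may have exponential size. Their results do not say how much of the past is *needed* to attain a non-extreme label.

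Related questions have been studied for Markov decision processes. With randomization, memoryless strategies suffice for discounted criteria (Chatterjee, Majumdar and Henzinger [4]), and finite mixtures of deterministic strategies suffice for very general criteria (Main and Randour [10]). Feinberg and Piunovskiy [7] dispense with both memory and randomization, but only in atomless models. For deterministic strategies in finite models, Delgrange et al. [5] search for a strategy within a prescribed memory bound, and McMahan [12] obtains approximation schemes by storing a rounded target value. These results do not bound the memory needed to attain a given label exactly in a finite network.

In this paper we give such a bound. We say that a label has *depth* at most $k$ if, for some positive weighted sum, at most $k$ labels (itself included) are at least as good. We show that a label of depth $k$ is attained with at most
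$$1+C(\log_2k)^\rho+2\log_3k$$
memory states. Here $\rho\geq1$ is the rank of the multiplicative group generated by the travel time probabilities. The constant $C$ depends only on the set of these probabilities, and $C=1$ if they are rational. Extreme labels have depth one, so the theorem of [16] is the case $k=1$. For every $\rho$ we give probabilities in $\mathbb Q(\sqrt5)$ for which the exponent cannot be lowered. When the probabilities are not fixed, we place the worst case between the orders $k^{1/6}$ and $k^{1/3}$. Finally, for a fixed finite set of probabilities, every label is attained by a strategy of size polynomial in the network size and the horizon.

Our proofs build on several known ideas. The pigeonhole exchange in Lemma 3 is adapted from Eisenbrand and Shmonin [6], see also Aliev et al. [1]. An exchange at one node may increase the memory used at other nodes, so we combine it with a rearrangement that treats all nodes at once (Lemma 2). This rearrangement gives a simultaneous form of the integer Carathéodory property studied by Gijswijt and Regts [8]. Describing a large tree by integer counts is a standard device, used for example by McKenzie and Wagner [11]. Lemma 5 is an instance of the sum-product principle for subset sums, see Chang [3] and Shkredov [17], and we claim no novelty for it. Forcing a unique representation by convexity and carry-free digits goes back to Behrend [2].

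The paper is organized as follows. Section 2 gives the definitions and a running example. Section 3 proves the memory bounds and states the lower bounds. Section 4 deals with the size of strategies, and Section 5 collects conclusions and open questions. Appendix A proves the estimate on subset sums, and Appendix B constructs the networks for the lower bounds.

## 2 STD networks, width, and depth

We use the model of [16], represented by the time-expanded hypergraph of Pretolani [15]. Times are integers in $[0,I]$, travel times are positive integers, and there is no waiting. The traveller leaves the origin $o$ at time zero and stops at the destination $d\ne o$.

A hypergraph node $u=i_t$ stands for network node $i$ at time $t$. Each arc leaving $i$ at time $t$ gives a hyperarc $e$ leaving $u$. The *outcomes* of $e$ are the nodes $v$ corresponding to the possible arrival times. Outcome $v$ has probability $p_e(v)>0$, independently of the past. The vector $c_e\in\mathbb R^r$ contains the expected travel time and the $r-1$ costs of $e$. We keep only the part of the hypergraph that can be used by strategies that start at $o_0$ and surely reach $d$ within the horizon. From now on, "node" means hypergraph node. We put
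$$\Delta=\sum_u(\deg u-1),$$
where $u$ ranges over the non-destination nodes and $\deg u$ counts the hyperarcs leaving $u$.

A *strategy at $u$* is defined recursively. At a destination node it is empty and has label zero. At any other node, a strategy $R$ consists of a hyperarc $e$ leaving $u$ and a strategy $R_v$ at each outcome $v$ of $e$. Its label is
$$\lambda(R)=c_e+\sum_vp_e(v)\lambda(R_v).\tag{1}$$
A HAS is a strategy at $o_0$. The finite sets of HAS and TAS labels are denoted by $\mathcal Y_H$ and $\mathcal Y_T$. We write $\mathcal Y_H^{\geqq}=\operatorname{conv}(\mathcal Y_H)+\mathbb R^r_+$, and likewise for $\mathcal Y_T^{\geqq}$.

A *history* $h$ is a sequence of successive hyperarcs and outcomes starting at $o_0$. Its probability $p(h)$ is the product of the probabilities of its outcomes. Each history $h$ that can occur under a HAS $S$ determines a *substrategy* $S_h$ at its last node. Since time increases, no history properly extends another one ending at the same node. The substrategies of histories $h_1,\dots,h_n$ ending at one node can therefore be replaced independently by strategies $R_1,\dots,R_n$. The new HAS has label
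$$\lambda(S)+\sum_ip(h_i)\bigl(\lambda(R_i)-\lambda(S_{h_i})\bigr).\tag{2}$$

The *width* of $S$ is the largest number of distinct substrategies that it uses at one node. A HAS has width at most $m$ exactly when it can be followed knowing only the current node (which includes the time) and one of $m$ memory states, updated after each arc. Thus the HAS of width one are the TAS. For $y\in\mathcal Y_H$, let $\omega(y)$ be the least width of a HAS with label $y$.

Let $W^+$ be the set of weight vectors with positive components. The *depth* of $y\in\mathcal Y_H$ is
$$k(y)=\min_{w\in W^+}\bigl|\{y'\in\mathcal Y_H:\ w^Ty'\le w^Ty\}\bigr|.$$
This is a one-sided version of Tukey's halfspace depth. It counts labels, which may be far fewer than strategies.

**Example 1** A *stage* with distribution $(q_1,\dots,q_s)$ consists of two consecutive arcs of zero cost. The first takes time $j$ with probability $q_j$. The second is deterministic and time-dependent, and takes the remaining time $s+1-j$. All outcomes thus meet again at one node. The *fair* stage, with distribution $(1/2,1/2)$, appears in Appendix B of [16].

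Let two fair stages lead from $o$ to $b$, so that four equally likely histories reach $b$ at time 6. From $b$, three routes lead to $d$, with time and cost $[2+x,3-x]$ for $x\in\{0,1,3\}$. A HAS chooses a value of $x$ for each history. If these values have sum $s$, its label is $[8+s/4,3-s/4]$. The possible sums are $0,1,\dots,10$ and $12$, and all twelve labels are nondominated.

The sums $0$, $1$ and $5$ give labels of depth $1$, $2$ and $6$, with $\omega=1$, $2$ and $3$, respectively. The choice $(0,0,1,3)$ has width three, but its label is also attained by the TAS $(1,1,1,1)$. □

We need two parameters of the probabilities. The *rank* of a finite set $\Pi\subset(0,1]$ is the rank of the free abelian group that it generates under multiplication. For instance, $\{1/10,2/10,\dots,1\}$ has rank four. Moreover, $\kappa$ denotes the largest number of distinct values $p(h)$ among the histories ending at one non-destination node. In Example 1, both the rank and $\kappa$ equal one.

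## 3 Properties of non-extreme labels

We begin by observing that it suffices to count labels rather than substrategies.

**Lemma 1** *If the substrategies of a HAS $S$ have at most $m$ distinct labels at each node, then $\omega(\lambda(S))\le m$.*

**Proof** For each node $u$ and each label $\mu$ used there, fix a history $h$ ending at $u$ with $\lambda(S_h)=\mu$. Define $R(u,\mu)$ backwards in time. At a destination node it is empty. Otherwise it takes the first hyperarc of $S_h$, and continues at each outcome $v$ with $R(v,\lambda((S_h)_v))$. By (1) and induction, its label is $\mu$. All substrategies of $R(o_0,\lambda(S))$ are of the form $R(u,\mu)$, so its width is at most $m$. ■

The histories of a HAS that end at $u$ and have probability $p$ form the *class* $(u,p)$. Only nonempty classes are considered. For a strategy $R$ with first hyperarc $e$ and a number $p>0$, define the *count vector*
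$$z(R,p)=\mathbf 1_{(e,p)}+\sum_vz\bigl(R_v,\,p\,p_e(v)\bigr).\tag{3}$$
Here $\mathbf 1_{(e,p)}$ is a unit vector, and the empty strategy has count vector zero. For a HAS $S$ we write $z(S)=z(S,1)$. Its component $z_{e,p}$ is the number of histories of probability $p$ after which $S$ chooses $e$. Hence
$$\lambda(S)=\sum_{e,p}p\,z_{e,p}\,c_e.\tag{4}$$
Replacing $S_h$ by $R$ adds $z(R,p(h))-z(S_h,p(h))$ to $z(S)$.

The next lemma rearranges a strategy without changing its count vector.

**Lemma 2** *For every HAS $S$ there is a HAS $S'$ with $z(S')=z(S)$ that has the following properties at every node $u$. Let $\mathcal R_p$ be the set of substrategies used by $S'$ in class $(u,p)$.*

*(i) If $\sum_p\sum_{R\in\mathcal R_p}\alpha_{p,R}\,z(R,p)=0$, and $\sum_{R\in\mathcal R_p}\alpha_{p,R}=0$ for every $p$, then all the real coefficients $\alpha_{p,R}$ vanish.*

*(ii) $\sum_p(|\mathcal R_p|-1)\le\kappa\Delta$.*

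**Proof** Let $z=z(S)$. For each class of $S$, create a row of *slots*, one for each history in the class. We partition the rows into intervals in two ways.

- If $u$ is not a destination node, divide the row of $(u,p)$ into intervals $O(e,p)$ of length $z_{e,p}$, one for each hyperarc $e$ leaving $u$ with $z_{e,p}>0$.
- If $v\ne o_0$, divide the row of $(v,q)$ into intervals $J(e,p,v)$ of length $z_{e,p}$, one for each pair $(e,p)$ such that $z_{e,p}>0$, $v$ is an outcome of $e$, and $p\,p_e(v)=q$.

In both cases the lengths add up correctly: they count the histories of the class by their next step and by their last step, respectively.

Fill the slots with strategies, backwards in time. Destination slots receive the empty strategy. The $j$th slot of $O(e,p)$ receives the strategy that takes $e$ and, at each outcome $v$, continues with the strategy in the $j$th slot of $J(e,p,v)$. Let $S'$ be the strategy in the single slot at $o_0$. Every other slot is a continuation of exactly one earlier slot. Thus the slots correspond bijectively, class by class, to the histories of $S'$, and $z(S')=z$.

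A *gap* is a pair of adjacent slots in a row. If the row is $(u,p)$ and the two slots contain $R$ and $R'$, in this order, the *vector* of the gap is $z(R',p)-z(R,p)$. A gap between two different intervals $O(e,p)$ is a *cut*. The *children* of the $j$th gap inside an interval $O(e,p)$ are the $j$th gaps inside the intervals $J(e,p,v)$, one for each outcome $v$.

Each gap has at most one parent, so the gaps form a forest. Its leaves are the cuts and the gaps at destination nodes, the latter having vector zero. By (3), the vector of a non-leaf gap is the sum of the vectors of its children. Hence the vector of any gap is the sum of the vectors of the cuts in its subtree. Call a gap *active* if its subtree contains a cut. By backward induction, the two slots of an inactive gap contain the same strategy.

We claim that the vectors of the cuts are linearly independent. Suppose that a nontrivial linear combination vanishes. Among the classes containing a cut with nonzero coefficient, choose a class $(u,p)$ of earliest time. Consider only the components $(e,p)$ with $e$ leaving $u$. Cuts of other classes, at the same or a later time, vanish on these components. The cuts of $(u,p)$ restrict to the vectors $\mathbf 1_{(e_{j+1},p)}-\mathbf 1_{(e_j,p)}$, where $e_1,e_2,\dots$ are the distinct hyperarcs along the row. These vectors are independent, which is a contradiction.

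Now fix a node $u$. Distinct gaps at $u$, in the same row or not, have disjoint subtrees, since children occur later than their parent. The vectors of the active gaps at $u$ are therefore sums over disjoint nonempty sets of cuts, and so they are linearly independent. In particular, a strategy never reappears in a row after an active gap. The row $(u,p)$ thus has $|\mathcal R_p|-1$ active gaps, and their vectors are the successive differences of the vectors $z(R,p)$, $R\in\mathcal R_p$.

A combination as in (i) can be rewritten as a combination of these differences, whose coefficients are the tail sums of the $\alpha_{p,R}$ along each row. All these tail sums must vanish, which proves (i). Finally, the number of active gaps at $u$ is at most the total number of cuts, which is at most $\kappa\Delta$. This proves (ii). ■

We can now bound the number of substrategies needed by histories of equal probability.

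**Lemma 3** *A label $y$ of depth $k$ is attained by a HAS such that, at every node $u$, the numbers $m_p$ of distinct substrategies in the classes $(u,p)$ satisfy*
$$\prod_p\binom{m_p}{\lfloor m_p/2\rfloor}\le k,\qquad\text{and hence}\qquad\sum_p(m_p-1)\le2\log_3k.\tag{5}$$

**Proof** Among the HAS with label $y$, choose $S$ so that $z=z(S)$ has maximum Euclidean norm. By Lemma 2 and (4), we may assume that $S$ has property (i) at every node.

Fix $u$. For every $p$ and every $R\in\mathcal R_p$, fix one history in class $(u,p)$ that uses $R$. A *selection* $A$ consists of a subset $A_p\subseteq\mathcal R_p$ of size $\lfloor m_p/2\rfloor$ for each $p$. Put
$$Z(A)=\sum_p\sum_{R\in A_p}z(R,p),\qquad \Lambda(A)=\sum_p\sum_{R\in A_p}p\,\lambda(R).$$
Given selections $A$ and $B$, replace the members of each $A_p$, at their fixed histories, bijectively by the members of $B_p$. The resulting HAS has count vector $z+Z(B)-Z(A)$ and, by (2), label $y+\Lambda(B)-\Lambda(A)$.

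Suppose that $A\ne B$ and $\Lambda(A)=\Lambda(B)$. By property (i), $g=Z(B)-Z(A)$ is nonzero. Since the roles of $A$ and $B$ can be interchanged, both $z+g$ and $z-g$ are count vectors of HAS with label $y$. One of them has larger norm than $z$, a contradiction. Thus $\Lambda$ is injective.

Let $w$ attain the depth of $y$, and let $A$ maximize $w^T\Lambda(A)$. As $B$ varies, the labels $y+\Lambda(B)-\Lambda(A)$ are distinct and have weighted value at most $w^Ty$. So there are at most $k$ selections, which is the first inequality.

The second follows from $\binom m{\lfloor m/2\rfloor}\ge3^{(m-1)/2}$. This holds for $m=1,2$. When $m\in\{2j-1,2j\}$ increases by two, the left side is multiplied by $2(2j+1)/(j+1)\ge3$. ■

Histories of different probabilities require another argument. Subset sums include the empty sum.

**Lemma 4** *Let $S$ be a HAS whose label $y$ has depth $k$. Suppose that $n+1$ of its histories end at one node, have pairwise distinct probabilities, and use substrategies with pairwise distinct labels. Then some $n$ of these probabilities have at most $k$ distinct subset sums, and $\binom{n+2}3\le k-1$.*

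**Proof** The case $n=0$ is trivial. Let $w$ attain the depth of $y$. Under a small perturbation of $w$, labels with larger weighted value than $y$ keep this property. We may thus assume that the numbers $a_i=w^T\lambda(S_{h_i})$ satisfy $a_0<\dots<a_n$, where $h_0,\dots,h_n$ are the given histories.

For $1\le j\le n$ and $A\subseteq\{j,\dots,n\}$, modify $S$ as follows. Each history $h_i$ with $i\ge j$ uses $S_{h_j}$ if $i\in A$, and $S_{h_{j-1}}$ otherwise. By (2), the resulting weighted value is at most $w^Ty$, and equals
$$b_j+(a_j-a_{j-1})\sum_{i\in A}p(h_i),$$
where $b_j$ is the value for $A=\emptyset$. Taking $j=1$ proves the first claim.

The value for $A=\{j,\dots,n\}$ is $b_{j+1}$, where $b_{n+1}=w^Ty$. So nonempty sets $A$ give values in $(b_j,b_{j+1}]$, and these intervals are disjoint. Any $l$ distinct positive numbers have at least $\binom{l+1}2$ distinct positive subset sums. Indeed, adding the largest number creates at least $l$ new sums: the total, and the total minus one of the other numbers. Counting also the value $b_1$, we obtain
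$$k\ge1+\sum_{l=1}^n\binom{l+1}2=1+\binom{n+2}3.\qquad■$$

Products of numbers from a fixed finite set have many more subset sums than this. The following estimate is proved in Appendix A.

**Lemma 5** *Let the finite set $\Pi\subset(0,1]$ have rank $\rho\ge1$ and generate the group $\Gamma$. There is a constant $C_\Pi$ such that, whenever $n$ distinct elements of $\Gamma$ have at most $k$ distinct subset sums, $n\le C_\Pi(\log_2k)^\rho$. If $\Pi\subset\mathbb Q$, one can take $C_\Pi=1$.*

Our main result combines these lemmas.

**Theorem 1** *Let $y\in\mathcal Y_H$ have depth $k$.*

*(a) If all probabilities $p_e(v)$ belong to a finite set $\Pi$ of rank $\rho\ge1$, then*
$$\omega(y)\le1+C_\Pi(\log_2k)^\rho+2\log_3k,$$
*where $C_\Pi$ depends only on $\Pi$, and $C_\Pi=1$ if $\Pi\subset\mathbb Q$.*

*(b) In every network, $\omega(y)\le1+\bigl(6(k-1)\bigr)^{1/3}+2\log_3k$.*

*(c) In every network, $\omega(y)\le\kappa+2\log_3k$. If $\kappa=1$ and $k\ge2$, then $\omega(y)\le\log_2k+\frac12\log_2\log_2k+O(1)$.*

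**Proof** Let $S$ be the HAS of Lemma 3, and let $u$ be a non-destination node that it reaches. Choose one history in each class at $u$, and let $n+1$ be the number of distinct labels of their substrategies. By (5), the number of labels used at $u$ is at most
$$n+1+\sum_p(m_p-1)\le1+n+2\log_3k.$$
Keeping one chosen history for each of the $n+1$ labels gives histories as in Lemma 4. That lemma yields $n^3\le6(k-1)$ and, together with Lemma 5, $n\le C_\Pi(\log_2k)^\rho$. Also $n+1\le\kappa$. These estimates hold at all nodes for the same HAS $S$, and only the zero label occurs at destination nodes. Lemma 1 now gives (a), (b) and the first part of (c).

If $\kappa=1$, the width $m$ of $S$ satisfies $2^m/(2\sqrt m)\le\binom m{\lfloor m/2\rfloor}\le k$ and $m\le1+2\log_3k$. Taking logarithms completes the proof. ■

An extreme point of $\mathcal Y_H^{\geqq}$ is the unique optimal label for some $w\in W^+$, so it has depth one. Part (b) then gives $\omega(y)=1$, and we recover the identity $\mathcal Y_H^{\geqq}=\mathcal Y_T^{\geqq}$ of [16]. For supported labels we obtain the following.

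**Corollary 1** *Suppose that the probabilities are rational, and that at most $\rho\ge1$ primes divide their numerators and denominators. If a weighted sum with positive weights has $N$ optimal labels, then each of them is attained by a HAS of width at most $1+(\log_2N)^\rho+2\log_3N$.*

Theorem 1 also covers unsupported and dominated labels. The next theorem, proved in Appendix B, shows that large width is already needed for supported ones.

**Theorem 2** *Each of the following holds for bicriterion networks in which every HAS is efficient and supported.*

*(a) For every $\rho\ge1$ there are a finite set $\Pi\subset\mathbb Q(\sqrt5)$ of rank $\rho$ and a constant $c>0$ such that, for every $k\geq1$, some network with probabilities in $\Pi$ has a label $y$ of depth at most $k$ with $\omega(y)\ge c(\log_2k)^\rho$.*

*(b) For every $n\geq1$, some network with $\kappa=n$ has a label $y$ of depth $O(n^6)$ with $\omega(y)\ge n$.*

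*(c) For every power of two $m$, some network with probabilities in $\{1/2,1\}$ and $\kappa=1$ has a label $y$ of depth at most $m2^{m-1}$ with $\omega(y)\ge m$.*

*(d) Statement (a) holds with $\Pi\subset\mathbb Q$ if the exponent $\rho$ is replaced by $\max\{1,\rho/4\}$.*

By (a), the exponent in Theorem 1(a) is best possible for every rank. By (b), no polylogarithmic bound holds uniformly over all probabilities, and the coefficient of $\kappa$ in Theorem 1(c) cannot be reduced. By (c), neither can the leading term $\log_2k$ for $\kappa=1$.

## 4 Computational issues

A HAS can be stored with one record for each distinct substrategy at each node. A record contains a hyperarc and a pointer for each outcome, essentially as in the data structure of [14]. A HAS of width $m$ thus takes at most $m$ records per node. Lemma 2 gives a bound that does not involve the criteria at all.

**Theorem 3** *For every HAS there is a HAS of width at most $\kappa(1+\Delta)$ that uses each hyperarc with the same probability, and hence has the same label for every choice of costs. If the probabilities belong to a fixed finite set of rank $\rho$, this width is $O(I^\rho(1+\Delta))$.*

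**Proof** The HAS $S'$ of Lemma 2 uses at most $\sum_p|\mathcal R_p|\le\kappa+\kappa\Delta$ substrategies at a non-destination node. The probability of using $e$ is $\sum_pp\,z_{e,p}$, which is preserved.

A history has at most $I$ steps. In a basis of the group generated by the probabilities, its probability therefore has $\rho$ integer exponents, each of size $O(I)$. Hence $\kappa=O(I^\rho)$. ■

**Example 2** The network in Appendix B of [16] consists of $K$ fair stages followed by one choice between two routes. It has $2^K+1$ nondominated labels, and Theorem 6 of [16] exhibits a supported HAS of exponential size in it. Here $\kappa=\Delta=1$, so every label is attained with width at most two. The exponential size in this example can thus always be avoided. □

As in [16], let the input list the data of each arc at every time in $[0,I]$.

**Corollary 2** *Fix a finite set $\Pi$ of rational probabilities. Given a network with probabilities in $\Pi$ and rational costs, and a rational vector $y$, deciding whether $y\in\mathcal Y_H$ is in NP. So is deciding whether some label is componentwise at most $y$. The number of criteria may be part of the input.*

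**Proof** By Theorem 3, polynomially many records suffice as a certificate. Their labels are computed backwards by (1). If $q$ and $D$ are common denominators of $\Pi$ and of the vectors $c_e$, then $Dq^I$ is a common denominator of these labels. Their components are at most $I\max_e\|c_e\|_\infty$ in absolute value. So the computation takes polynomial time. ■

## 5 Final remarks

We have studied how much of the past a traveller needs in order to attain a prescribed label exactly. The conclusions are the following.

- For a fixed finite set of probabilities of rank $\rho\ge1$, a label of depth $k$ is attained with width $1+O(\log^\rho k)$. The case $k=1$ is the theorem of [16] on extreme labels.
- For every $\rho$, this exponent is best possible for some set of probabilities in $\mathbb Q(\sqrt5)$.
- For unrestricted probabilities, the worst-case width over labels of depth at most $k$ is $\Omega(k^{1/6})$ and $O(k^{1/3})$.
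- For a fixed finite set of probabilities, every label has a strategy of size polynomial in the network size and the horizon.

Two exponents remain undetermined. For fixed rational probabilities of rank $\rho\ge2$, the worst-case exponent of $\log k$ lies between $\max\{1,\rho/4\}$ and $\rho$. For unrestricted probabilities, the exponent of $k$ lies between $1/6$ and $1/3$. Moreover, Theorem 1 is an existence result. It would be useful to have a labelling algorithm that returns strategies of comparable width.

## Appendix A: subset sums of probabilities

A set is *dissociated* if its subsets have distinct sums. A set with at most $k$ subset sums has no dissociated subset of more than $\log_2k$ elements.

**Proof of Lemma 5** First let $\Pi\subset\mathbb Q$. The vectors of prime exponents of the elements of $\Gamma$ span a space of dimension $\rho$. Hence there are $\rho$ primes whose exponents determine an element of $\Gamma$. Among our $n$ elements, one of these primes occurs with at least $n^{1/\rho}$ different exponents. Elements with different exponents form a dissociated set, since a nontrivial signed sum of them has a unique term of least exponent and so cannot vanish. Thus $n^{1/\rho}\le\log_2k$.

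In general, let $K=\mathbb Q(\Pi)$, and identify $\Gamma$ with $\mathbb Z^\rho\subset\mathbb R^\rho$. Each absolute value $|\cdot|$ of $K$ defines a linear form on $\mathbb R^\rho$, extending $\gamma\mapsto\log_2|\gamma|$. We claim that these forms have no common nonzero root.

If $\gamma\in\Gamma$ is not an algebraic unit, then some rational-valued valuation of $K$ is nonzero at $\gamma$. To see this, take the $\gamma$-adic valuation of $\mathbb Q(\gamma)$ if $\gamma$ is transcendental, and the valuation at a suitable prime ideal otherwise. Extend it to the finitely generated field $K$ by Gauss extensions followed by a finite extension. These steps keep the values rational.

Each such valuation $\nu$ gives an absolute value $2^{-\nu}$, whose linear form has rational coefficients. The common kernel of these forms is a rational subspace. It is therefore spanned by a subgroup $\Gamma_0\subseteq\Gamma$, which consists of units of the number field $K_0=\mathbb Q(\Gamma_0)$.

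By Dirichlet's unit theorem [13, Chapter I, §7], the map $\gamma\mapsto(\log|\iota(\gamma)|)_\iota$ on the units of $K_0$, where $\iota$ ranges over the embeddings of $K_0$ in $\mathbb C$, has finite kernel and discrete image. Since $\Gamma_0$ is torsion-free, the linear extension of this map to the span of $\Gamma_0$ is injective. Every $\iota$ extends to an embedding of $K$ in $\mathbb C$, and so gives an absolute value of $K$. This proves the claim.

Choose $\rho$ absolute values whose forms are independent. Together they map $\Gamma$ bijectively onto a lattice in $\mathbb R^\rho$. Let $C'$ bound the number of lattice points in any axis-parallel unit cube. The images of our $n$ elements have at least $n/C'$ different vectors of integer parts. In some coordinate there are at least $(n/C')^{1/\rho}$ different integer parts, and at least half of them have the same parity.

Choose one element for each of these integer parts. For the corresponding absolute value, each chosen element is more than twice as large as the preceding one. By the triangle inequality, the chosen set is dissociated. Hence $\frac12(n/C')^{1/\rho}\le\log_2k$, and we can take $C_\Pi=2^\rho C'$. ■

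## Appendix B: labels of large width

We generalize Example 1. A sequence of stages leads from $o$ to $b$, which is reached at a fixed time $T$. From $b$ there are $n$ routes $b\to b_j\to d$, whose first arcs take time one. Route $j$ has expected travel time $M+x_j$ and cost $M-x_j$, where $M$ is a large integer. A HAS assigns a route $j(h)$ to each history $h$ ending at $b$, and its label is
$$[T+M+\sigma,\ M-\sigma],\qquad\sigma=\sum_hp(h)\,x_{j(h)}.$$
All labels have the same sum of components, so every HAS is efficient and supported. The depth of a label is at most the number of possible values of $\sigma$. The width of a HAS is at least the number of routes that it uses.

Let $\tau=(\sqrt5-1)/2$, so that $\tau+\tau^2=1$. An integer $x_j$ is realized by a deterministic route. A number $x_j=\alpha+\beta\tau\in\mathbb Z[\tau]$ with $\beta\ne0$ is realized by letting the last arc take time $M-1+\alpha+\beta$ with probability $\tau$, and time $M-1+\alpha$ with probability $\tau^2$.

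For $x\in\mathbb Q(\sqrt5)$, let $\bar x$ be its conjugate, and put $\|x\|=\max\{|x|,|\bar x|\}$. This function is subadditive and submultiplicative, and it is at least one on nonzero elements of $\mathbb Z[\tau]$. For $X\ge1$, only $O(X^2)$ elements of $\mathbb Z[\tau]$ satisfy $\|x\|\le X$.

**Lemma 6** *Suppose that the histories ending at $b$ have probabilities $\eta\,q(h)$, where $\eta>0$ and $q(h)\in\mathbb Z[\tau]$. Suppose also that $n$ of the numbers $q(h)$ have pairwise irrational ratios. Let $Q=\sum_h\|q(h)\|$. Then $x_1,\dots,x_n\in\mathbb Z[\tau]$ can be chosen so that $|\mathcal Y_H|=O(Q^4)$ and some label $y$ has $\omega(y)\ge n$.*

**Proof** Let $q_1,\dots,q_n$ be the given numbers. The quotients $s_i=\bar q_i/q_i$ are distinct, since $s_i=s_j$ would make $q_i/q_j$ rational. Order them so that $s_1<\dots<s_n$. Define
$$x_1=0,\qquad x_{j+1}=x_j+\bar q_j+\bar q_{j+1},\qquad\varphi(x)=x-\bar x.$$
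The map $\varphi$ is additive, and
$$\varphi(q_ix_{j+1})-\varphi(q_ix_j)=q_iq_j(s_j-s_i)+q_iq_{j+1}(s_{j+1}-s_i).$$
This difference is negative for $j<i$ and positive for $j\ge i$. So $j=i$ is the unique minimizer of $\varphi(q_ix_j)$.

Let $y$ be the label of a HAS in which each history $h$ takes a route minimizing $\varphi(q(h)x_j)$. Any HAS with label $y$ has the same value of
$$\varphi(\sigma/\eta)=\sum_h\varphi\bigl(q(h)x_{j(h)}\bigr),$$
so it must also minimize every term. It therefore uses all $n$ routes.

Finally, $\|x_j\|\le2Q$ for all $j$. Hence $\sigma/\eta$ is an element of $\mathbb Z[\tau]$ with $\|\sigma/\eta\|\le2Q^2$, and it takes $O(Q^4)$ values. ■

**Proof of Theorem 2** *(a)* Put $\beta_1=\tau$. For $2\le i\le\rho$, define successively
$$a_i=5N_2\cdots N_{i-1},\qquad\beta_i=a_i+\tau,\qquad N_i=\beta_i\bar\beta_i=a_i^2-a_i-1.$$
The integers $N_i$ exceed one, are pairwise coprime, and are coprime to 5.

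We claim that $x=\prod_i\beta_i^{l_i}$, with integer exponents, is rational only if all $l_i$ vanish. For $i\ge2$, take a prime ideal of $\mathbb Z[\tau]$ containing $\beta_i$, and hence $N_i$. It does not contain $\bar\beta_i$, because $(\beta_i-\bar\beta_i)^2=5$. It contains no other $\beta_j$ or $\bar\beta_j$, because the $N_j$ are coprime and $\tau$ is a unit. If $x=\bar x$, comparing the exponents of this ideal on both sides gives $l_i=0$. Then $\tau^{l_1}$ is a positive rational unit, so $l_1=0$ as well.

The Fibonacci numbers, with $F_1=F_2=1$, satisfy $F_{f+1}\tau^f+F_f\tau^{f+1}=1$, by induction on $f$. Fix $f\geq1$ with $F_f>a_i$ for all $i\geq2$. Let the distribution $D_1$ have $F_{f+1}$ outcomes of probability $\tau^f$ and $F_f$ outcomes of probability $\tau^{f+1}$. For $i\ge2$, obtain $D_i$ from $D_1$ by merging $a_i$ outcomes of the first kind and one of the second into a single outcome. Each $D_i$ contains both probabilities $\tau^f$ and $\tau^f\beta_i$. All probabilities that we use belong to
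$$\Pi=\{1,\tau,\tau^2,\tau^f,\tau^f\beta_1,\dots,\tau^f\beta_\rho\},$$
which has rank $\rho$.

Take $L$ stages with each distribution $D_i$. The probabilities of the histories at $b$ include the $(L+1)^\rho$ numbers
$$\tau^{f\rho L}\prod_i\beta_i^{l_i},\qquad0\le l_i\le L,$$
whose pairwise ratios are irrational. Apply Lemma 6 with $\eta=1$. By submultiplicativity, $Q=2^{O(L)}$. We obtain a label of depth $2^{O(L)}$ with $\omega(y)\ge(L+1)^\rho$. For large $k$, take $L$ to be the integer part of a suitably small multiple of $\log_2k$. The remaining values of $k$ are covered by an extreme label, after decreasing $c$.

*(b)* Coprime pairs have positive density, so there are $n$ distinct pairs $(\alpha,\beta)$ of coprime positive integers of size $O(\sqrt n)$. The numbers $\alpha+\beta\tau$ have pairwise irrational ratios. Use a single stage with probabilities proportional to them. Then $\kappa=n$ and $Q=O(n^{3/2})$, and Lemma 6 applies.

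*(c)* Use $\log_2m$ fair stages and $m$ routes with $x_j=2^{j-1}$. Then $\kappa=1$, and $m\sigma$ is a positive integer not exceeding $m2^{m-1}$. Consider the label with $m\sigma=2^m-1$. If a sum of $m$ powers of two has two equal terms, repeated merging of equal terms shows that its binary expansion has fewer than $m$ ones. Hence every HAS with this label uses $m$ different routes.

*(d)* Let $\pi_1=2,\pi_2,\dots,\pi_\rho$ be the first $\rho$ primes, and fix $f$ with $2^f>\pi_\rho$. The set
$$\Pi=\{1,1/2,2^{-f},\pi_12^{-f},\dots,\pi_\rho2^{-f}\}$$
has rank $\rho$. Part (c) gives the exponent one, so it remains to obtain $\rho/4$.

Let $D_i$ have one outcome of probability $\pi_i2^{-f}$ and $2^f-\pi_i$ outcomes of probability $2^{-f}$. Use each $D_i$ exactly $L$ times. The histories then have probabilities $2^{-f\rho L}P$, where $P$ takes the $(L+1)^\rho$ values $\prod_i\pi_i^{l_i}$ with $0\le l_i\le L$.

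Put $n=\lfloor((L+1)^\rho/2)^{1/2}\rfloor$, with $L$ so large that $n\ge\pi_\rho$. By Bertrand's postulate, there is a prime $\pi$ with $n<\pi\le2n$. No value $P$ is divisible by $\pi$, and some residue class modulo $\pi$ contains $n$ distinct values $P_1,\dots,P_n$. Fix one history $h_i$ for each $P_i$.

We modify the network so that only these histories affect the label. Omit the second arc of every stage, and let outcome $j$ of the $l$th stage take time $j2^{fl}$. Since $1\le j<2^f$, the total time identifies the history. A final time-dependent arc brings $h_1,\dots,h_n$ to $b$ at a time $T$, and all other histories at time $T+1$. For departures at time $T+1$, every route has travel time $M$ and cost $M$. All labels still have the same sum of components, and they correspond bijectively to the values of
$$\sigma'=\sum_{i=1}^nP_i\,x_{j(h_i)}.$$

Let $B=1+\sum_iP_i=2^{O(L)}$. Write all the numbers $P_j$ and $P_j^2$ in binary, with a common length $O(L)$. Let $x_j$ be the integer whose digits in base $B$ are the bits of $P_j$ followed by the bits of $P_j^2$. No carries occur in the sum $\sigma'$, so it takes at most $B^{O(L)}=2^{O(L^2)}$ values.

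Each digit of $\sigma'$ is the sum of those $P_i$ for which $x_{j(h_i)}$ has a one in that position. The residue of this digit modulo $\pi$ determines the number of its terms, since all $P_i$ have the same nonzero residue and $n<\pi$. The first block of digits thus determines $\sum_iP_iP_{j(h_i)}$, and the second determines $\sum_iP_{j(h_i)}^2$. Consequently, the label determines
$$\sum_i\bigl(P_i-P_{j(h_i)}\bigr)^2.$$
This sum vanishes only if $j(h_i)=i$ for every $i$. The corresponding label therefore has $\omega(y)\ge n=\Omega(L^{\rho/2})$, and its depth is $2^{O(L^2)}$. We conclude as in (a), with $L$ proportional to $\sqrt{\log_2k}$. ■
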